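\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\m}{\mathbf{m}}

\begin{document}

\title{\LARGE A Short Proof of Lindahl Implementation for the Kakhbod--Teneketzis Spectrum Sharing Mechanism with Three or More Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained equilibrium analysis of the budget balanced mechanism of Kakhbod and Teneketzis for power allocation and spectrum sharing. For three or more users whose utilities strictly decrease in their taxes, we prove the following. (1) Nash equilibrium outcomes coincide with Lindahl allocations, where subsidies and the null outcome are allowed. (2) These outcomes are individually rational and Pareto optimal. (3) Their power profiles are feasible if, at zero taxes, some feasible profile Pareto dominates the null outcome. The original analysis of a Nash equilibrium uses four deviation arguments and a cited welfare theorem. Ours uses one deviation and one summation, and never needs to show that the mechanism's penalties vanish.
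\end{abstract}

\section{Introduction}

\subsection{Motivation and Challenges}
When wireless users interfere with one another, their joint power profile is a public good. Kakhbod and Teneketzis \cite{KT} adapted a mechanism of Hurwicz \cite{Hurwicz} to choose this profile from a finite set. Their main result \cite[Theorem 5]{KT} is that each Nash equilibrium (NE) yields a Lindahl equilibrium, and hence a weakly Pareto optimal allocation. They also establish a converse, budget balance, individual rationality and feasibility.

The difficulty is that Lindahl taxes are linear, whereas the mechanism's taxes contain quadratic penalties. The proof in \cite{KT} first shows that the penalties vanish at equilibrium, and then treats the remaining properties one at a time. We observe that this preparation is unnecessary. Whatever the others do, a user can obtain any profile for \emph{at most} its linear price. This bound is enough to run the classical proof of the first welfare theorem, and the same computation identifies the equilibrium taxes.

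We leave the mechanism unchanged. Like the proof in \cite{KT}, ours uses at least three users, utilities that strictly decrease in the tax, and, for feasibility, a strict preference over the null outcome. We also correct the printed definition of Lindahl equilibrium in \cite{KT}, which excludes subsidies.

\subsection{Organization of the paper}
Section \ref{model} fixes the model and the properties to be proved. Section \ref{mech} recalls the mechanism, and section \ref{interp} explains its taxes. The proofs are in section \ref{prop}. Section \ref{related} compares the argument with earlier work and checks our statements against those of \cite{KT}. Section \ref{con} concludes.

\section{The Model and Objective}
\label{model}

\subsection{The Model}
Each of $N$ users divides a limited power among finitely many frequency bands, using finitely many power levels. The feasible joint power profiles are numbered by $\Pi=\{1,\dots,G\}$. The \emph{null outcome} $0$ stands for all infeasible profiles, and $\Pi_0:=\Pi\cup\{0\}$. User $i$ has utility $V_i(y,s_i)$ for $y\in\Pi_0$ and tax $s_i\in\mathbb{R}$; a negative tax is a subsidy. We assume throughout sections \ref{model}--\ref{prop}:

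\noindent\textbf{(A1)}: $N\ge 3$.

\noindent\textbf{(A2)}: $V_i(y,\cdot)$ is strictly decreasing for all $i$ and all $y\in\Pi_0$.

\noindent Only for the feasibility of the equilibrium profile do we need:

\noindent\textbf{(A3)}: Some $y\in\Pi$ satisfies $V_i(y,0)\ge V_i(0,0)$ for all $i$, strictly for at least one $i$.

The utilities are otherwise arbitrary. In particular, they may depend on channel gains and interference in any way, and need not be concave, continuous or quasi-linear.

\subsection{Objective}
An \emph{allocation} is a pair $(x,t)\in\Pi_0\times\mathbb{R}^N$. It is \emph{balanced} if $\sum_i t_i=0$, and \emph{individually rational} if $V_i(x,t_i)\ge V_i(0,0)$ for all $i$. A balanced allocation is \emph{Pareto optimal} if no balanced allocation is at least as good for every user and better for some user. This implies weak Pareto optimality.

An allocation $(x,t)$ and prices $L\in\mathbb{R}^N$ form a \emph{Lindahl equilibrium} if
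\begin{itemize}
\item (C1): $\sum_i L_i=0$;
\item (C2): $\sum_i t_i=0$;
\item (C3): for all $i$, we have $t_i=xL_i$ and $V_i(x,t_i)\ge V_i(y,yL_i)$ for every $y\in\Pi_0$.
\end{itemize}
Our objective is to show that all outcomes of the mechanism are balanced, that its NE outcomes are exactly the Lindahl allocations, and that these are individually rational, Pareto optimal and, under (A3), feasible. As in \cite{KT}, equilibria are in pure strategies.

\section{The Mechanism for Power Allocation and Spectrum Sharing}
\label{mech}
The following game form is that of \cite{KT}. User indices are read modulo $N$.

\noindent\textbf{Message space}: User $i$ may send any pair $\m_i=(n_i,\pi_i)\in\mathbb{Z}\times\mathbb{R}_+$, consisting of a proposed profile and a nonnegative price bid.

\noindent\textbf{Outcome function}: Given $\m=(\m_1,\dots,\m_N)$, round $\frac1N\sum_i n_i$ to the nearest integer, with any fixed rule for ties. Let $x(\m)$ be this integer if it lies in $\Pi$, and $0$ otherwise. Put
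\[
L_i(\m):=\frac{\pi_{i+1}-\pi_{i+2}}{N},\qquad q_i(\m):=(n_i-n_{i+1})^2\pi_i .
\]
The mechanism selects $x(\m)$ and charges user $i$
\begin{equation}
\label{tax}
t_i(\m)=x(\m)L_i(\m)+\bigl(q_i(\m)-q_{i+1}(\m)\bigr)\,1\{x(\m)\neq0\},
\end{equation}
where $1\{\cdot\}$ is the indicator function.

\section{Interpretation of the Mechanism}
\label{interp}
When the selected profile is feasible, user $i$ buys it at the personal price $L_i$, pays a penalty $q_i\ge0$, and receives the next user's penalty $q_{i+1}\ge 0$. By (A1), neither $L_i$ nor $q_{i+1}$ depends on his own message. He can cancel $q_i$ by bidding zero, and receiving $q_{i+1}$ can only help him. This is why the equilibrium values of the penalties will not be needed.

\section{Properties of the Mechanism}
\label{prop}
We first record two facts that hold at every message profile (Lemma \ref{facts}). All the properties of a NE follow from them together (Theorem \ref{main}). We then prove the converse (Theorem \ref{converse}).

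\begin{lemma}
\label{facts}
Assume (A1). At every message profile $\m$:

(i) $\sum_i L_i(\m)=\sum_i t_i(\m)=0$;

(ii) each user $i$, by changing only his own message, can obtain any $y\in\Pi_0$ at a tax of at most $yL_i(\m)$.
\end{lemma}
\begin{IEEEproof}
The sums in (i) telescope. For (ii), the message $(Ny-\sum_{j\ne i}n_j,\,0)$ makes the average proposal equal to $y$, makes $q_i$ zero, and leaves $L_i$ unchanged. Since $q_{i+1}\ge0$, the bound follows from \eqref{tax}.
\end{IEEEproof}

\begin{theorem}
\label{main}
Assume (A1) and (A2). Let $\m^*$ be a NE, and let $(x,t,L):=(x(\m^*),t(\m^*),L(\m^*))$. Then $(x,t,L)$ is a Lindahl equilibrium, and $(x,t)$ is individually rational and Pareto optimal. If (A3) also holds, then $x\in\Pi$.
\end{theorem}
\begin{IEEEproof}
No deviation is profitable, so Lemma \ref{facts}(ii) and (A2) give
\begin{equation}
\label{key}
V_i(x,t_i)\ge V_i(y,yL_i)\qquad\text{for all $i$ and all $y\in\Pi_0$.}
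\end{equation}
The case $y=0$ is individual rationality.

Let $(y,s)$ be any balanced allocation that every user finds at least as good as $(x,t)$. Then
\begin{equation}
\label{chain}
V_i(y,s_i)\ge V_i(x,t_i)\ge V_i(y,yL_i),
\end{equation}
so $s_i\le yL_i$ for all $i$ by (A2). Both sides sum to zero over $i$, hence
\begin{equation}
\label{equal}
s_i=yL_i\qquad\text{for all $i$.}
\end{equation}
Thus equality holds throughout \eqref{chain} and no user gains, which proves Pareto optimality.

By Lemma \ref{facts}(i), one admissible choice of $(y,s)$ is $(x,t)$ itself. For this choice \eqref{equal} reads $t_i=xL_i$, which with \eqref{key} is (C3). Conditions (C1) and (C2) are Lemma \ref{facts}(i).

Finally, $x=0$ would give $t=0$, and under (A3) this allocation is not Pareto optimal.
\end{IEEEproof}

For the converse we use unanimous proposals, as in \cite{KT}.

\begin{theorem}
\label{converse}
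Assume (A1) and (A2). For every Lindahl equilibrium $(x,t,L)$ there is a NE $\m^*$ with $(x(\m^*),t(\m^*),L(\m^*))=(x,t,L)$.
\end{theorem}
\begin{IEEEproof}
By (C1), the recursion $\pi_{i+2}=\pi_{i+1}-NL_i$ returns to its starting value after $N$ steps, so it defines $\pi_1,\dots,\pi_N$. Choose the starting value large enough that all of them are nonnegative, and put $\m_i^*=(x,\pi_i)$. All penalties are zero, so $\m^*$ yields $(x,t,L)$.

If user $i$ alone deviates, his price stays $L_i$ and $q_{i+1}$ stays zero. By \eqref{tax}, he obtains some $y\in\Pi_0$ at a tax of at least $yL_i$. By (A2) and (C3), he does not gain.
\end{IEEEproof}

\section{Related Work}
\label{related}

\subsection{Earlier Arguments}
Apart from the rounding and the null outcome, the tax rule \eqref{tax} goes back to Hurwicz \cite{Hurwicz}. Sharma and Teneketzis \cite{ST} extend his mechanism to local public goods with concave utilities. The spectrum sharing problem is also treated in \cite{thesis}. Walker \cite{Walker} and Zhang, Huang and Zhang \cite{ZHZ} gain simplicity by using different mechanisms, without penalties. There the identity $t_i=xL_i$ holds by definition, so the difficulty addressed here does not arise.

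The closest argument is that of \cite{KT}. It applies the Nash property four times: to eliminate the penalties (Lemma 1 there), to exclude infeasible profiles (Lemma 2), to obtain individual rationality (Lemma 4), and to verify (C3) (Theorem 5). It then cites a welfare theorem for weak Pareto optimality.

Our ingredients are known. The deviation in Lemma \ref{facts}(ii) is the last of those four, and the telescoping sums and the construction in Theorem \ref{converse} are also in \cite{KT}. The step from \eqref{chain} to \eqref{equal} is the classical argument for the first welfare theorem; see Arrow \cite{Arrow} and, for public goods, Foley \cite{Foley}. Our contribution is to take that step \emph{before} the equilibrium taxes are known, and to apply it to the equilibrium allocation itself. It then replaces the first three deviation arguments as well as the cited theorem, and gives Pareto optimality in the strong sense.

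\subsection{Comparison of the Statements}
The following remarks are not used in the proofs. They account for the differences between our statements and Theorems 5 and 6 of \cite{KT}.

\emph{1) Strictness.} In \cite{KT}, utilities are assumed to be decreasing in the tax and to satisfy
\begin{equation}
\label{KTass}
V_i(y,s_i)\ge V_i(0,s_i)\qquad\text{for all $i$, $y\in\Pi$ and $s_i\in\mathbb{R}$.}
\end{equation}
Their Lemma 1 uses ``decreasing'' in the strict sense, which is (A2). Their Lemma 2 uses a strict form of \eqref{KTass}, which implies (A3). Given \eqref{KTass}, assumption (A3) is the least that feasibility requires. Indeed, if it fails, then $V_i(y,0)=V_i(0,0)$ for all $i$ and $y$. In that case $x=0$, $t=L=0$ is a Lindahl equilibrium, and Theorem \ref{converse} gives a NE with the null outcome.

\emph{2) Condition (C3).} As printed in \cite{KT}, each user maximizes over $y\in\Pi$ subject to his tax being nonnegative. With (C2), this forces $t=L=0$. By \eqref{KTass}, such an equilibrium also satisfies our (C3), so Theorem \ref{converse} contains their Theorem 6.

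In the other direction, Theorem \ref{main} gives optimality over a larger set. Under (A1)--(A3) it therefore contains all of their Theorem 5 except the assertion $t_i\ge0$, and that assertion is false. To see this, take
\[
V_2(y,s_2)=(2G+1-2y)\,1\{y\ne0\}-s_2,\qquad V_i(y,s_i)=a\,1\{y\ne0\}-s_i\quad(i\ne2),
\]
with $a>0$, and let $x=1$ and $t=L=(2,-2,0,\dots,0)$. These utilities satisfy (A2) and the strict form of \eqref{KTass}. For $a=2$ the triple is a Lindahl equilibrium, so some NE has $t_2=-2$.

Once subsidies are allowed, the converse requires the option $y=0$ in (C3). For $a=1$ the same triple passes every comparison with $y\in\Pi$. However, it is not individually rational for user $1$, so it is not a NE outcome.

\emph{3) Fewer than three users.} The proofs in \cite{KT} rely on a user having no control over his own price, which fails for $N=2$. In that case, writing $j$ for the other user,
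\[
t_i=(\pi_i-\pi_j)\bigl((n_1-n_2)^2-x/2\bigr)\,1\{x\ne0\}.
\]
By copying the bid $\pi_j$, user $i$ can obtain any $y\in\Pi_0$ at zero tax. Hence Theorem \ref{main} and its proof remain valid with $L$ replaced by $0$. In particular all equilibrium taxes vanish, so the example with $a=2$ shows that Theorem \ref{converse} fails for two users.

If $x\in\Pi$ and ties are always rounded up, or always down, then $L(\m^*)=0$ as well, so no replacement is needed. For otherwise $t=0$ gives $(n_1-n_2)^2=x/2>0$. Two consecutive values of $n_1+n_2$ yield $x$, so one user can move his proposal a step towards the other's without changing $x$. By also outbidding the other he earns a subsidy, contradicting the Nash property.

For $N=1$, prices and taxes are identically zero and both theorems are immediate.

\section{Conclusion}
\label{con}
For three or more users with utilities strictly decreasing in the tax, the Lindahl property, individual rationality and Pareto optimality of every NE follow from two facts. Prices and taxes each sum to zero, and every user can obtain every outcome for at most its linear price. The same argument applies to any game form with these two properties. As in \cite{KT}, the results characterize equilibria; they do not assert that one exists or provide a process for reaching one.

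\end{document}
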